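# Sharp Complexity of Inexact Trust-Region and Cubic Regularization Methods with Lanczos Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale trust-region (TR) and adaptive cubic regularization (ARC) methods use an inexact gradient, an inexact Hessian and a truncated Lanczos solver. We determine what these approximations cost in the worst case. To reach $(\epsilon,\sqrt\epsilon)$-optimality, classical TR with Lanczos tolerance of order $\epsilon$ takes $\Theta(\epsilon^{-5/3})$ iterations, against $\Theta(\epsilon^{-2})$ with exact solves. ARC has the same complexity unless its regularization parameter has a positive floor. With a floor it takes $\Theta(\epsilon^{-3/2})$ iterations, but its usual stopping rule can require $\Omega(\epsilon^{-3})$ Hessian-vector products.

The iteration bounds tolerate gradient errors of order $\epsilon_H^2/L$, where $\epsilon_H$ is the curvature tolerance and $L$ is the Lipschitz constant of the Hessian. This threshold is sharp: a constant factor above it, both methods can need $\Omega(\epsilon^{-2})$ iterations. This disproves a conjecture of Yao, Xu, Roosta-Khorasani and Mahoney. Adding one term to the sub-problem gives both methods the optimal iteration complexity at the conjectured accuracy.

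## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be smooth and possibly non-convex, and consider
$$\min_{x\in\mathbb R^d}F(x).$$
TR [3] and ARC [4, 5] find approximate second-order stationary points of $F$ without knowing any Lipschitz constant. They adjust a single parameter by comparing the actual decrease with the predicted one. On large problems, such as finite sums $F=\frac1n\sum_if_i$, the derivatives are sub-sampled and the sub-problems are solved by a Krylov method.

Yao, Xu, Roosta-Khorasani and Mahoney [1] analyzed both methods with all three approximations present. For $(\epsilon,\sqrt\epsilon)$-optimality they state bounds of $O(\epsilon^{-5/2})$ iterations for TR and $O(\epsilon^{-3/2})$ for ARC. The second bound needs gradient errors $O(\epsilon^2)$ and Hessian errors $O(\epsilon)$. They conjectured that $O(\epsilon)$ and $O(\sqrt\epsilon)$ suffice [1, §3.2.2]. They also found that TR did at least as well as ARC when cost was measured in oracle calls, although the bounds suggest the opposite.

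This paper settles the conjecture and determines the iteration complexity of both algorithms with the standard Lanczos solver. Table 1 summarizes the results.

**Table 1.** Worst-case cost of $(\epsilon,\sqrt\epsilon)$-optimality. Here $c$ is a small constant and $C$ a large one. The new upper bounds allow Hessian errors of order $\sqrt\epsilon$.

| Method | Sub-problem | Gradient error | Cost | Source |
|---|---|---|---|---|
| TR | Cauchy and Eigen points | $c\epsilon$ | $O(\epsilon^{-5/2})$ iterations | [1] |
| ARC with floor | stopping rule (5) | $O(\epsilon^2)$ | $O(\epsilon^{-3/2})$ iterations | [1] |
| TR, or ARC without floor | exact | $c\epsilon/L$ | $\Theta(\epsilon^{-2})$ iterations | Thms. 1, 2 |
| TR, or ARC without floor | Lanczos, tolerance $c\epsilon/L$ | $c\epsilon/L$ | $\Theta(\epsilon^{-5/3})$ iterations | Thms. 1, 2 |
| ARC with floor | Lanczos, rule (5) | $c\epsilon/L$ | $O(\epsilon^{-3/2})$ iterations, $\Omega(\epsilon^{-3})$ products | Thms. 1, 3 |
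| TR or ARC | exact in gradient iterations | $C\epsilon/L$ | $\Omega(\epsilon^{-2})$ iterations | Thm. 4 |
| TR or ARC | added norm term | $c\epsilon$ | $O(\epsilon^{-3/2})$ iterations | Thm. 5 |

### 1.1 Contributions

- **Iterations (Section 3.1).** One formula gives the worst-case iteration count of both methods in terms of the problem constants, the Lanczos tolerance and the floor. Truncating the solver strictly improves the worst case.
- **Hessian-vector products (Section 3.2).** ARC with Lanczos tolerance $\tau$ can need $\Omega(\tau^{-2})$ products. Under the rule used in [1], this exceeds the $O(\epsilon^{-2})$ gradient evaluations that gradient descent needs to find a stationary point.
- **Gradient errors (Section 3.3).** The conjecture of [1] is false, however small the constants in it are made. The correct threshold is $\epsilon_H^2/L$, which involves an unknown constant of the problem.
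- **A repair (Section 3.4).** A norm term in the sub-problem removes both the threshold and the need for a floor. The ratio test and the parameter updates are unchanged.

### 1.2 Related work

The order $\epsilon^{-3/2}$ is optimal for second-order methods [9], and the order $\epsilon_H^{-3}$ is sharp for TR and ARC [7]. Cartis, Gould and Toint [6] showed that Newton's method, and hence TR with exact solves, can need nearly $\epsilon^{-2}$ iterations. Jiang, Marumo, Jiang and Takeda [15] refined that example to bound the price of adaptivity of exact TR. Theorems 2 and 3 borrow from [6, 15] the idea of repeating one unproductive Newton step.

Better bounds for adaptive TR have come from changing the radius update [11, 12], regularizing the model [13], or changing the ratio [14]. We know of no published bound below $\epsilon^{-2}$ for the classical method with the Lanczos solver of [8].

Gradient errors of order $\epsilon$ are known to suffice for cubic regularization when $L$ is given [16]. Other analyses let the required accuracy vary during the run [17, 18], or use a line search with a damped Newton system [19]. They do not decide the conjecture, which concerns a fixed error level and the usual ratio test. Our treatment of Hessian errors and of small gradients follows [1, 2].

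Carmon and Duchi [10] obtained $\tilde O(\epsilon^{-7/4})$ products for cubic regularization with Krylov steps. They use known constants, randomization and a different accuracy condition. The residual estimates in [20] depend on the conditioning of the sub-problem. Theorem 3 shows that the standard deterministic solver, stopped on its residual, does not attain that rate.

## 2 Notation and Assumptions

Norms are Euclidean or spectral.

**Definition 1 (Optimality).** A point $x$ is $(\epsilon_g,\epsilon_H)$-optimal if $\|\nabla F(x)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2F(x))\ge-\epsilon_H$.

**Assumption 1 (Regularity).** The Hessian of $F$ is $L$-Lipschitz, $\|\nabla^2F\|\le K$, and $F(x_0)-\inf F\le D$.

**Assumption 2 (Approximation errors).** Function values are exact. The estimates $g_t$ and $H_t=H_t^\top$ satisfy
$$\|g_t-\nabla F(x_t)\|\le\delta_g,\qquad\|H_t-\nabla^2F(x_t)\|\le\delta_H,\qquad\|H_t\|\le K.$$
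They are otherwise arbitrary and may change after a rejected step.

The algorithms have parameters $\eta,\nu\in(0,1)$ and $\gamma>1$. In the theorems and proofs, the constants $c$ and $C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on these parameters. When we quote only a power of $\epsilon$, the other problem data are held fixed.

## 3 Main Results

Write $q_t(s)=\langle g_t,s\rangle+\frac12\langle s,H_ts\rangle$. The TR model is $m_t=q_t$ on the ball $\|s\|\le\Delta_t$. The ARC model is $m_t(s)=q_t(s)+\frac{\sigma_t}3\|s\|^3$.

**Definition 2 (Cauchy and Eigen points).** The Cauchy point $s_t^C$ minimizes $m_t$ along $-g_t$. If $\lambda_{\min}(H_t)<0$, an Eigen point $s_t^E$ minimizes $m_t$ on the line spanned by some unit vector $u$ with $\langle u,H_tu\rangle\le\nu\lambda_{\min}(H_t)$.

> **Algorithm 1 (Inexact TR) and Algorithm 2 (Inexact ARC), after [1].**
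> The input is $x_0$, $\epsilon_g$, $\epsilon_H$, and either $\Delta_0>0$, or $\sigma_0>0$ with a floor $\sigma_{\min}\in[0,\sigma_0]$. For $t=0,1,\dots$:
>
> 1. Obtain $g_t$ and $H_t$. Stop if $\|g_t\|\le\epsilon_g$ and $\lambda_{\min}(H_t)\ge-\epsilon_H$.
> 2. *Curvature iteration.* If $\|g_t\|\le\epsilon_g$, replace $g_t$ by $0$. Let $s_t$ be whichever of $\pm s_t^E$ gives the smaller value of $F(x_t+s_t)$.
> 3. *Gradient iteration.* Otherwise let $s_t$ approximately minimize $m_t$.
> 4. Put $P_t=-m_t(s_t)$. The iteration succeeds if $F(x_t)-F(x_t+s_t)\ge\eta P_t$.
> 5. On success, set $x_{t+1}=x_t+s_t$, and $\Delta_{t+1}=\gamma\Delta_t$ or $\sigma_{t+1}=\max\{\sigma_t/\gamma,\sigma_{\min}\}$.
> 6. On failure, set $x_{t+1}=x_t$, and $\Delta_{t+1}=\Delta_t/\gamma$ or $\sigma_{t+1}=\gamma\sigma_t$.

The output is $(\epsilon_g+\delta_g,\epsilon_H+\delta_H)$-optimal. We write $T$ for the number of iterations. In formulas that cover both methods, $\sigma_t=\sigma_{\min}=0$ for TR.

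**Condition 1 (Sub-problem accuracy).** In each gradient iteration there is $\lambda\ge0$, with $\lambda(\Delta_t-\|s_t\|)=0$ for TR and $\lambda=\sigma_t\|s_t\|$ for ARC, such that the residual $e=g_t+(H_t+\lambda I)s_t$ satisfies
$$\langle e,s_t\rangle=0,\qquad\langle g_t,s_t\rangle\le0,\qquad\|e\|\le\tau+\lambda\|s_t\|+L\|s_t\|^2.\tag{1}$$
Moreover $m_t(s_t)\le m_t(s_t^C)$, and $m_t(s_t)\le m_t(s_t^E)$ whenever $\lambda_{\min}(H_t)<-\epsilon_H/2$.

**Definition 3 (Lanczos steps with tolerance $\tau$ [5, 8]).** Minimize $m_t$ over $\mathcal K_j=\operatorname{span}\{g_t,\dots,H_t^{j-1}g_t\}$ for $j=1,2,\dots$, and take the first minimizer whose residual has norm at most $\tau$. If it violates the Eigen requirement of Condition 1, take a global minimizer instead.

Lanczos steps satisfy Condition 1. Reaching $\mathcal K_j$ costs $j$ Hessian-vector products.

**Remark (The main ideas).** Standard proofs show that $\sigma_t$ stays bounded, or that $\Delta_t$ stays large. With gradient errors of order $\epsilon$ this fails, because a short step may predict a decrease of only order $\epsilon^2$. We show instead that, below the error threshold, a failure at large $\sigma_t$ or small $\Delta_t$ forces the next success to end the run. The exponent $5/3$ has a separate source. Lanczos needs many iterations to build a long step with little decrease, and each iteration itself contributes decrease. All proofs are in the Appendix.

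### 3.1 Iteration Complexity

Define
$$\Phi=\frac{\epsilon_g^2}K+\Big(\frac{\tau^4\epsilon_g}{KL}\Big)^{1/3}+\sigma_{\min}\Big(\frac{\epsilon_g}L\Big)^{3/2}.\tag{2}$$
The three terms are the decreases due to the Cauchy point, to truncation and to the floor.

Since $L$ and $K$ are only upper bounds, we may enlarge them so that $\epsilon_H^2\le L\epsilon_g\le K^2$ and
$$\Delta_0\ge\epsilon_H/L\ \text{ for TR},\qquad\sigma_0\le L\ \text{ for ARC}.\tag{3}$$

**Condition 2 (Error levels).** For a sufficiently small $c$,
$$\delta_g\le c\,\epsilon_H^2/L,\qquad\tau\le c\,\epsilon_H^2/L,\qquad\delta_H\le c\,\epsilon_H.$$

**Theorem 1 (Upper bound).** Suppose that Assumptions 1 and 2, Condition 2 and (3) hold, and that $\epsilon_H^2\le L\epsilon_g\le K^2$. With Lanczos steps of tolerance $\tau\ge0$, both algorithms stop after
$$T\lesssim\frac D\Phi+\frac{DL^2}{\epsilon_H^3}+J\tag{4}$$
iterations. Here $J=1+\log\big(\Delta_0(K/\epsilon_g+L/\epsilon_H)\big)$ for TR and $J=1+\log\big(K^2/(\sigma_0\epsilon_g)\big)$ for ARC. For arbitrary steps satisfying Condition 1, the bound holds with the middle term of $\Phi$ removed.

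**Theorem 2 (Matching lower bound).** Fix $L$, $K$, $D$ and the algorithm's parameters, with $\sigma_0\le cL$ for ARC. Let $\epsilon_g$ be sufficiently small and $0\le\tau\le\epsilon_g/2$. There is an $F$ satisfying Assumption 1 on which the algorithm, with exact derivatives and Lanczos steps of tolerance $\tau$, takes $T\gtrsim D/\Phi$ iterations.

Thus (4) is sharp whenever its first term dominates, for example when $\epsilon_H=\sqrt{L\epsilon_g}$ and $\epsilon_g$ is small. For TR with $\tau\asymp\epsilon_g$, the worst case is then
$$T\asymp D\,(KL)^{1/3}\epsilon_g^{-5/3}.$$
With $\tau\asymp\epsilon_g^{1+a}$ and $a\ge0$, the exponent is $\min\{2,(5+4a)/3\}$.

The same formulas hold for ARC with $\sigma_{\min}=0$, so its advantage over TR comes entirely from the floor. The ARC algorithm printed in [1] has no floor, although the proof of its optimal rate uses one. Theorem 2 with $\tau=0$ shows that the floor cannot be omitted.

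### 3.2 Hessian-Vector Products

The stopping rule in [1, Condition 6], which goes back to [5], is
$$\|e\|\le\tfrac15\min\{1,\|s\|\}\,\|g_t\|.\tag{5}$$
It implies $\|g_t\|\le\frac54(K+\lambda)\|s\|$, and hence $\|e\|\le\frac14(K\|s\|^2+\lambda\|s\|)$. After enlarging $L$ to be at least $K$, this gives the residual bound in (1) with $\tau=0$. So under Condition 2, ARC with a floor and rule (5) takes $O(\epsilon^{-3/2})$ iterations. These iterations can be very expensive.

**Theorem 3 (Cost of Lanczos steps).** Let $0<\tau\le\epsilon_g/2$.

1. Under Assumptions 1 and 2, the Lanczos recurrences of the successful iterations of either algorithm use at most $T+6KD/(\eta\tau^2)$ products.
2. Fix $L,K,D$ and $0<\sigma_{\min}\le\sigma_0\le cL$, and let $\epsilon_g$ be sufficiently small. There is an $F$ satisfying Assumption 1 on which these recurrences, in ARC with exact derivatives, use at least $cKD/\tau^2$ products.

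In the iterations counted in part 2, $\|g_t\|=2\epsilon_g$ and all Lanczos iterates have norm at most $3\sqrt{\epsilon_g/\sigma_{\min}}$. Every residual before the last exceeds $\tau$, and the last is zero. Taking $\tau=\frac65\epsilon_g^{3/2}/\sqrt{\sigma_{\min}}$ shows that rule (5) can require
$$\Omega\big(\sigma_{\min}KD\,\epsilon_g^{-3}\big)$$
products. The rule $\|e\|\le\|g_t\|^{3/2}$ gives the same exponent.

### 3.3 The Threshold for Gradient Errors

**Theorem 4 (Failure above the threshold).** Suppose that (3) holds and, for a sufficiently large $C$,
$$C\epsilon_H^2/L\le\delta_g\le\epsilon_g,\qquad\frac K{\epsilon_g^2}\ge C\frac{L^2}{\epsilon_H^3},\qquad D\ge C\frac{\epsilon_H^3}{L^2}.$$
For either algorithm there are a function $F:\mathbb R^3\to\mathbb R$ satisfying Assumption 1, and admissible gradient estimates and Eigen points, for which
$$T\gtrsim KD/\epsilon_g^2.$$
The Hessians are exact, and every gradient iteration takes the unique global minimizer of its model. The floor is arbitrary.

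The middle hypothesis says only that the lower bound exceeds the curvature term in (4).

**Corollary (The conjecture of [1] is false).** Fix any $\theta\in(0,1]$ and any parameters of ARC. With $\epsilon_g=\epsilon$, $\epsilon_H=\sqrt\epsilon$, $\delta_g=\theta\epsilon$ and $\delta_H=0$, ARC can need $\Omega(\epsilon^{-2})$ iterations on a class of functions whose constants do not depend on $\epsilon$.

To see this, take $K=D=1$ and $L=\max\{C/\theta,\sigma_0\}$. For $\theta\le(1-\eta)/12$ the run satisfies Conditions 3 and 6 of [1], which are the hypotheses of the conjecture.

Theorem 1 with $\sigma_{\min}>0$ is the corrected statement. It allows the conjectured powers of $\epsilon$, but the constant in the gradient tolerance must depend on $L$.

### 3.4 Optimal Complexity at the Conjectured Accuracy

**Condition 3 (Sub-problem with a norm term).** Let $\zeta=\epsilon_g/16$. In each gradient iteration, $s_t$ minimizes $m_t(s)+\zeta\|s\|$ over a subspace containing $g_t$. The subspace is large enough that
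$$\big\|g_t+(H_t+\lambda I)s_t+\zeta s_t/\|s_t\|\big\|\le\zeta,$$
where $\lambda$ is the multiplier of the ball for TR and $\lambda=\sigma_t\|s_t\|$ for ARC.

The ratio test still uses $P_t=-m_t(s_t)$. Terms that absorb derivative errors are familiar from inexact tensor methods with known constants [21], and [14] adds a related term to the ratio.

**Theorem 5 (Optimal complexity).** Let Assumptions 1 and 2 and Condition 3 hold, with $\sigma_{\min}=0$ and
$$\delta_g\le c\,\epsilon_g,\qquad\delta_H\le c\min\{\epsilon_H,\sqrt{L\epsilon_g}\}.$$
For any $\Delta_0$ or $\sigma_0$, both algorithms stop after
$$T\lesssim D\big(\sqrt L\,\epsilon_g^{-3/2}+L^2\epsilon_H^{-3}\big)+1+|\log\varrho|$$
iterations, where $\varrho=\Delta_0/\min\{\sqrt{\epsilon_g/L},\epsilon_H/L\}$ for TR and $\varrho=\sigma_0/L$ for ARC.

This is consistent with the lower bounds of [15], which assume exact solutions of the unmodified sub-problem.

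### 3.5 Finite-Sum Problems

Suppose that the components of $F=\frac1n\sum_if_i$ have bounded gradients and Hessians. Uniform samples of sizes $O(\delta_g^{-2}\log\frac1p)$ and $O(\delta_H^{-2}\log\frac{2d}p)$ satisfy Assumption 2 at one iteration with probability $1-p$ [1, §3.3]. The constants here depend on the component bounds.

Apply Theorem 5 with $L\ge1$ and take a union bound over the iterations. Both methods then reach $(2\epsilon,2\sqrt\epsilon)$-optimality in $O(\epsilon^{-3/2})$ iterations, using $\tilde O(\epsilon^{-2})$ gradient samples and $\tilde O(\epsilon^{-1})$ Hessian samples per iteration. The sample sizes required for this rate in [1] are $\tilde O(\epsilon^{-4})$ and $\tilde O(\epsilon^{-2})$.

## 4 Conclusions

The worst case of TR and ARC depends on the solver tolerance, the floor and the size of $\delta_g$ relative to $\epsilon_H^2/L$. Solving the sub-problems more accurately can increase both the number of iterations and the number of products.

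The results assume exact function values and exact arithmetic. Theorems 2 and 3 use dimensions that grow as the tolerances shrink, and they do not cover randomized solvers. Theorem 4 uses adversarial errors and approximate eigenvectors, both of which [1] allows. It makes no claim about independent sampling errors.

## Appendix A. Proofs of the Main Theorems

### A.1 Properties of the steps

We drop the index $t$ and use the following standard characterization [3, 5]. A feasible $s$ minimizes $m$ over a subspace if and only if, for a multiplier $\lambda$ as in Condition 1, the residual is orthogonal to the subspace and $H+\lambda I$ is positive semidefinite on it. If $H+\lambda I$ is positive definite there, the minimizer is unique.

Put $a=\lambda\|s\|$. The first two relations in (1) give
$$-q(s)=\tfrac12|\langle g,s\rangle|+\tfrac12a\|s\|,\qquad P\ge\tfrac12|\langle g,s\rangle|+\tfrac16a\|s\|,\qquad-q(s)\le3P.\tag{6}$$
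Let $\kappa=-\lambda_{\min}(H)$. Minimizing in one variable gives the usual bounds, the second for $\kappa>0$:
$$-m(s^C)\gtrsim\|g\|\min\Big\{\frac{\|g\|}K,\ \Delta\ \text{ or }\ \sqrt{\|g\|/\sigma}\Big\},\qquad-m(s^E)\gtrsim\kappa\Delta^2\ \text{ or }\ \frac{\kappa^3}{\sigma^2}.\tag{7}$$
The alternatives refer to TR and ARC respectively.

**Lemma 1 (Long Lanczos steps give decrease).** Let $0<\tau<\|g\|$, and suppose that Lanczos stops at $\mathcal K_k$ with step $s$ and decrease $P$. Then
$$k-1\le\frac{6KP}{\tau^2},\qquad\|s\|^2\le64P^2\Big(\frac1{\|g\|^2}+\frac{k-1}{\tau^2}\Big).$$

*Proof.* Let $s_j,\lambda_j,e_j,P_j$ belong to the minimizer over $\mathcal K_j$, with $s_0=0$, $\lambda_0=P_0=0$ and $e_0=g$. Since $e_j\in\mathcal K_{j+1}\cap\mathcal K_j^\perp$, the vectors $e_0,\dots,e_{k-1}$ form an orthogonal basis of $\mathcal K_k$. Their norms exceed $\tau$.

Fix $j\le k-2$. Let $z=s_{j+1}-s_j$, and let $B\succeq0$ be the compression of $H+\lambda_{j+1}I$ to $\mathcal K_{j+1}$. Split $m$ into $q+\frac12\lambda_{j+1}\|\cdot\|^2$ and a radial remainder. The point $s_{j+1}$ is stationary for the first part on $\mathcal K_{j+1}$, and it minimizes the remainder over feasible points. Hence
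$$P_{j+1}-P_j\ge\tfrac12\langle z,Bz\rangle.$$
There are two cases.

- Suppose $\lambda_{j+1}\le2K$. The orthogonality relations give $\langle e_j,Bz\rangle=-\|e_j\|^2$. By the Cauchy–Schwarz inequality for $B$, $\langle z,Bz\rangle\ge\|e_j\|^2/(3K)$.
- Suppose $\lambda_{j+1}>2K$. Then $B\succeq KI$. Also $e_{j+1}$ is the component of $Hz$ orthogonal to $\mathcal K_{j+1}$. So $\langle z,Bz\rangle\ge K\|z\|^2\ge\|e_{j+1}\|^2/K$.

In both cases $P_{j+1}-P_j\ge\tau^2/(6K)$. Summing over $j$ proves the first claim.

For $j<k$ we have $\langle e_k,s_j\rangle=0$, so
$$\langle e_j,s_k\rangle=\langle g,s_k-s_j\rangle+(\lambda_j-\lambda_k)\langle s_j,s_k\rangle.$$
By (6), $0\le-\langle g,s_i\rangle\le2P$ and $\lambda_i\|s_i\|^2\le6P$ for all $i\le k$. Of two such steps, the one with the larger multiplier is at least as long as the other. Thus $|\langle e_j,s_k\rangle|\le8P$. Expanding $s_k$ in the orthogonal basis proves the second claim. ∎

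The decreases $P_t$ of the successful iterations sum to at most $D/\eta$. The first claim therefore proves part 1 of Theorem 3.

### A.2 Proof of Theorem 1

Replace $F(x)$ by $F(Rx)/(\epsilon_gR)$, where $R=\sqrt{\epsilon_g/L}$, and rescale all other quantities accordingly. Then
$$L=\epsilon_g=1,\qquad h:=\epsilon_H\le1\le K,\qquad\Phi=K^{-1}+(\tau^4/K)^{1/3}+\sigma_{\min}.$$
Let $\omega$ be a large constant and put $\beta=h^2/\omega^2$. Taking $c=\omega^{-2}$ in Condition 2 gives $\delta_g,\tau\le\beta$ and $\delta_H\le\sqrt\beta$. Through the end of Lemma 3, hidden constants do not depend on $\omega$.

In a gradient iteration, Taylor's theorem gives
$$F(x+s)-F(x)-m(s)\le\delta_g\|s\|+\tfrac12\delta_H\|s\|^2+\tfrac16\|s\|^3\le2\beta\|s\|+\tfrac12\|s\|^3.\tag{8}$$
By (1), $\|g+Hs\|\le2a+\beta+\|s\|^2$. Hence every admissible gradient estimate $g^+$ at $x+s$ satisfies
$$\|g^+\|\le\|g+Hs\|+2\delta_g+\delta_H\|s\|+\tfrac12\|s\|^2\le2a+2\|s\|^2+4\beta.\tag{9}$$

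Call an iteration *tight* if $\Delta_t\le h/\omega$ for TR, or $\sigma_t\ge\omega$ for ARC.

**Lemma 2 (Tight failures).** For large $\omega$, every tight curvature iteration succeeds. If a tight gradient iteration fails, then
$$P\lesssim\beta\|s\|,\qquad a+\|s\|^2+\|g+Hs\|\lesssim\beta.\tag{10}$$
In that case $\Delta_t\ge1/K$ for TR and $\sigma_t\le K^2$ for ARC.

*Proof.* In a curvature iteration, the choice of sign gives
$$F(x+s)-F(x)-m(s)\le\tfrac12\delta_H\|s\|^2+\tfrac16\|s\|^3.$$
Here $P\ge\nu h\|s\|^2/6$, and tightness gives $P\gtrsim\omega\|s\|^3$. The error is therefore $O(P/\omega)$, and the iteration succeeds.

If a gradient iteration fails, then $(1-\eta)P<2\beta\|s\|+\frac12\|s\|^3$ by (8). For TR, $\|s\|^2\le\beta$. For ARC, $\|s\|^3\le6P/\omega$ by (6), so the cubic term can be absorbed on the left. In both cases $P\lesssim\beta\|s\|$. Now (6) gives $a\lesssim\beta$, and for ARC $\|s\|^2=a/\sigma\lesssim\beta/\sigma$. This proves (10).

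It follows that $P\lesssim\beta\Delta$ or $P\lesssim\beta^{3/2}\sigma^{-1/2}$. If $\Delta<1/K$ or $\sigma>K^2$, then (7) gives $P\gtrsim\Delta$ or $P\gtrsim\sigma^{-1/2}$. This is impossible for large $\omega$. ∎

**Lemma 3 (A tight failure ends the run).** For large $\omega$, at most one iteration succeeds after the first tight failure, and the algorithm stops immediately after that success.

*Proof.* Let the first tight failure occur at the point $x$. By (3) and the update rules, up to and including that iteration,
$$\Delta_t>h/(\gamma\omega)\ \text{ for TR},\qquad\sigma_t<\gamma\omega\ \text{ for ARC}.\tag{11}$$

Suppose that $\lambda_{\min}(H)<-h/2$ at this failure. Then the Eigen requirement, (7) and (11) give $P\gtrsim h^2\Delta/\omega$ for TR and $P\gtrsim h^3/\omega^2$ for ARC. But (10) gives $P\lesssim h^2\Delta/\omega^2$ and $P\lesssim h^3/\omega^3$ respectively, a contradiction. Hence $\lambda_{\min}(H)\ge-h/2$.

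Consequently, every Hessian estimate within distance $h/4$ of $x$ has smallest eigenvalue at least $-3h/4-2\delta_H\ge-h$. Until the algorithm moves or stops, all iterations are therefore tight gradient iterations.

Consider one of these failures, with data $g,H,s,a$, and mark the data of the following iteration with primes. We claim that
$$a'\lesssim\beta+h\|s'\|.\tag{12}$$
If $\|s\|>\gamma\|s'\|$, then for TR the step $s'$ is interior and $a'=0$, while for ARC $a'\le a\lesssim\beta$. Otherwise $\|s'-s\|\le(1+\gamma)\|s'\|$. Using (6), then expanding $q$ about $s$ and using $H\succeq-hI$ and (10), we obtain
$$\begin{aligned}\tfrac12a'\|s'\|\le-q'(s')&\le-q(s')+2\delta_g\|s'\|+\delta_H\|s'\|^2\\&\le-q(s)+\|g+Hs\|\,\|s'-s\|+\tfrac h2\|s'-s\|^2+2\delta_g\|s'\|+\delta_H\|s'\|^2\\&\lesssim\beta\|s'\|+h\|s'\|^2.\end{aligned}$$
This proves (12).

For TR, $\|s'\|\le h/\omega$. For ARC, $a'\ge\omega\|s'\|^2$, so (12) gives $\|s'\|\lesssim h/\omega$. In both cases $a'\lesssim h^2/\omega$. If $s'$ is accepted, then by (9) the next gradient estimate has norm at most $1$. Since also $\|s'\|\le h/4$, the algorithm stops. ∎

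Now fix $\omega$. We count the successes before the first tight failure, or all successes if there is none. They satisfy (11). Assign each to the first of the following classes that applies.

- **(a) $\lambda_{\min}(H_t)<-h/2$.** This class includes all curvature iterations. By (7), $P\gtrsim h^3$.
- **(b) $a>1/8$.** Then $\|s\|=\Delta\gtrsim h$ for TR, and $\|s\|=\sqrt{a/\sigma}\gtrsim1$ for ARC. By (6), $P\gtrsim h\ge h^3$.
- **(c) $\|s\|>1/2$.** Then $P\gtrsim1/K$ by (7) and $P\ge\sigma_{\min}/48$ by (6). For a Lanczos step with $\tau>0$, Lemma 1 gives $1\lesssim P^2+KP^3/\tau^4$. As $\tau^4\le K$, this yields $P\gtrsim(\tau^4/K)^{1/3}$. Thus $P\gtrsim\Phi$.
- **(d) All others.** By (9), every gradient estimate at the new point has norm at most $1$. The next success, if there is one, is in class (a).

As in [1, 13], we charge each success in class (d) to the next success. The total number of successes is then $O(1+D/\Phi+D/h^3)$.

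By Lemma 2, $\Delta_t\gtrsim\min\{h,1/K\}$ and $\sigma_t\lesssim K^2$ throughout the run. By the update rules, the failures outnumber the successes by at most $O(J)$. Undoing the scaling gives (4). ∎

### A.3 Proof of Theorem 2 and of Theorem 3, part 2

We first show how to make the algorithm repeat one step. We then choose a matrix for which Lanczos cannot stop early.

Fix smooth functions $\psi$ and $\chi$ with bounded derivatives of orders one to three, such that:

- $\psi(z)=-z$ for $z\le1$, and $\psi\ge-2$ everywhere;
- $0\le\chi\le1$, with $\chi=1$ on $[0,\frac1{16}]$ and $\chi=0$ on $[\frac14,\infty)$.

In this subsection $\epsilon=\epsilon_g$, and $\sigma_t=\max\{\sigma_0\gamma^{-t},\sigma_{\min}\}$ is the parameter after $t$ successes.

**Lemma 4 (Repeating a step).** Let $0\prec A\preceq\frac K2I$ and $\|g\|=2\epsilon$. Put
$$s=-A^{-1}g,\qquad r=\|s\|,\qquad H_t=A-\sigma_trI,\qquad P_t=\tfrac12\langle s,As\rangle+\tfrac16\sigma_tr^3.$$
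Let $P_\infty=\lim_tP_t$ and $N=\lfloor D/(4P_\infty)\rfloor$. Suppose that
$$\Lambda:=\epsilon/r^2+\sigma_0\le c\min\{L,\ K/r,\ D/r^3\}.$$
Then some $F$ satisfies Assumption 1 with $x_0=0$ and, for $0\le t\le N$,
$$F(ts)=-\sum_{i<t}P_i,\qquad\nabla F(ts)=g,\qquad\nabla^2F(ts)=H_t.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $s^\perp$. Define
$$F(x)=\tfrac12\langle x,\Pi A\Pi x\rangle+\frac D4\,\psi\Big(\frac{4P_\infty\langle x,s\rangle}{Dr^2}\Big)+\sum_{t=0}^N\chi\Big(\frac{\|x-ts\|^2}{r^2}\Big)\,p_t(x-ts),$$
where
$$p_t(z)=-\sum_{i<t}(P_i-P_\infty)+\Big\langle g+\frac{P_\infty}{r^2}s,\ z\Big\rangle+\tfrac12\langle z,(H_t-\Pi A\Pi)z\rangle.$$
The supports of the terms in the sum over $t$ have disjoint interiors. The interpolation conditions follow by substitution.

We have $P_\infty\le\Lambda r^3$ and $\sum_i(P_i-P_\infty)\lesssim\sigma_0r^3$. Also $\|A-\Pi A\Pi\|\le2\|As\|/r=4\epsilon/r$. So the constant, linear and quadratic coefficients of $p_t$ have sizes $O(\Lambda r^3)$, $O(\Lambda r^2)$ and $O(\Lambda r)$. For $0\le i\le3$, the $i$-th derivative of the sum therefore has operator norm $O(\Lambda r^{3-i})$, independently of the dimension.

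Since $P_\infty\le\Lambda r^3\le D$, the second and third derivatives of the $\psi$ term obey the same bounds. Finally, $F(0)=0$ and $F\ge-D/2-O(\Lambda r^3)$. Assumption 1 follows for small $c$. ∎

For TR, assume also that $\Delta_0\ge r$. Then at the point $ts$ the unique global minimizer of the model is $s$, and its predicted and actual decreases both equal $P_t$. If Lanczos always runs to completion, the algorithm makes $N\gtrsim D/P_\infty$ successful iterations.

**The matrix.** Let $\tau>0$, and put
$$K'=K/10,\qquad b=2\tau/\epsilon\le1,\qquad G=2\epsilon/K',\qquad f=bG=4\tau/K'.$$
On $\mathbb R^k$, with coordinates $y_0,\dots,y_{k-1}$ and the convention $y_k=0$, define $g=(-2\epsilon,0,\dots,0)$ and
$$\langle y,Ay\rangle=K'\Big[(y_0-by_1)^2+\sum_{i=1}^{k-1}(y_i-y_{i+1})^2+\sum_{i=0}^{k-1}(V-\alpha i)\,y_i^2\Big].$$
This is a weighted path Laplacian plus a linear potential. We will choose $\alpha\ge0$ and $V\le1$ so that $A\succ0$. Then $\|A\|\le5K'=K/2$.

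The matrix is tridiagonal with negative off-diagonal entries, so $\mathcal K_j$ consists of the first $j$ coordinates. Let $A_j$ be the corresponding block, and let $y$ be the Lanczos iterate for some $j<k$. It solves
$$(A_j-\theta I)\,y=-g,\qquad\theta=\sigma_t(r-\|y\|).$$
We need two facts about this system.

- **$\theta\ge0$ and $\|y\|\le r$.** A positive definite matrix with non-positive off-diagonal entries has an entrywise non-negative inverse. Hence $0\le-A_j^{-1}g\le s$ on the first $j$ coordinates, and $\|A_j^{-1}g\|\le r$. For TR this shows that the ball is inactive, which justifies $\theta=0$. For ARC, $\theta<0$ would give $\|y\|\le\|A_j^{-1}g\|\le r$ and hence $\theta\ge0$, a contradiction.
- **$A_j-\theta I\succ0$ and $y>0$.** The matrix is positive semidefinite by optimality. A null vector would have a non-zero first coordinate, so the system would be inconsistent. Positivity of $y$ then follows from irreducibility.

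Set $U_i=V-\alpha i-\theta/K'$ and $y_j=0$. Define
$$\phi_0=b(y_0-by_1),\qquad\phi_i=y_i-y_{i+1}\quad(1\le i<j).$$
The linear system becomes
$$\phi_0=f-bU_0y_0,\qquad\phi_i=\phi_{i-1}-U_iy_i,\tag{13}$$
and the Lanczos residual has norm $K'\phi_{j-1}>0$. In particular:
$$\text{if }U_0\le0,\text{ then }\phi_{j-1}\ge f\text{ and the residual has norm at least }4\tau.\tag{14}$$

**Proof of Theorem 2.** Take $V=\alpha=0$. Then $A\succ0$ and $U_0\le0$, so by (14) Lanczos runs to completion. The step has coordinates
$$s_0=G+b(k-1)f,\qquad s_i=(k-i)f\quad(i\ge1).$$
Hence
$$\langle s,As\rangle=2\epsilon s_0=\frac{4\epsilon^2+16(k-1)\tau^2}{K'},\qquad r\ge\frac{(k-1)^{3/2}f}{\sqrt3}.$$

Let $k$ be the least integer for which $r\ge R:=C\sqrt{\epsilon/L}$. For $k=1$ we have $r=G<R$ when $\epsilon$ is small. Increasing $k$ by one at most doubles each coordinate and adds a coordinate $f\le G$. Thus $r\le3R$, and $k-1\lesssim(KR/\tau)^{2/3}$. Therefore
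$$P_\infty\lesssim\frac{\epsilon^2}K+\Big(\frac{\tau^4R^2}K\Big)^{1/3}+\sigma_{\min}R^3\lesssim\Phi.$$
For large $C$ and small $\epsilon$, the hypotheses of Lemma 4 hold, and for TR $\Delta_0\ge r$. So $T\gtrsim D/\Phi$.

For $\tau=0$, use the instance built for a positive tolerance so small that the middle term of (2) is at most the first. ∎

**Proof of Theorem 3, part 2.** Here the decreasing potential lets Lanczos keep finding slightly more negative curvature. Put
$$r=3\sqrt{\epsilon/\sigma_{\min}},\qquad\bar V=\frac{\sigma_{\min}r}{2K'},\qquad\alpha=\Big(\frac{Cf}r\Big)^2,\qquad k=\Big\lceil\frac{\bar V}{2\alpha}\Big\rceil.$$
For small $\epsilon$ we have $\bar V\le1$, $\alpha\le1$ and $G\le r/4$.

At $V=\bar V$ the matrix satisfies $A\succeq\frac14\sigma_{\min}rI$, so $\|A^{-1}g\|\le8\epsilon/(\sigma_{\min}r)<r$. As $V$ decreases to the value at which $A$ becomes singular, this norm tends to infinity. Fix $V<\bar V$ with $A\succ0$ and $\|A^{-1}g\|=r$.

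We claim that $\phi_{j-1}\ge f$ for every $j<k$. Suppose instead that $\phi_{j-1}<f$. By (14), $U_0>0$. Hence $\theta<\sigma_{\min}r/2$, which gives
$$\|y\|>r/2.\tag{15}$$
The first equation in (13) gives $y_0\le G+by_1$. This contradicts (15) if $j=1$, so $j\ge2$.

Let $p$ be the least index in $\{1,\dots,j-1\}$ with $U_p\le0$, and let $p=j$ if there is none. Put $n=j-p$ and $w=\alpha^{-1/3}\ge1$.

*Step 1: $n\lesssim w$.* Suppose $n\ge2$, and let $l=\lfloor n/2\rfloor$. On the last $l$ indices, $U_i\le-\alpha l$. The Laplacian block on these indices has smallest eigenvalue at most $10/l^2$. Since $A_j-\theta I\succ0$, we obtain $\alpha l^3\le10$.

*Step 2: $\sum_{i\ge1}|U_i|y_i\lesssim f$.* For $i\ge p$, (13) gives $\phi_i\le\phi_{j-1}<f$, so $y_i\le nf$. Also $|U_i|\le\alpha n$ for these indices, because $U_{p-1}>0$. Hence
$$\sum_{i\ge p}|U_i|y_i\le\alpha n^3f\lesssim f.$$
Summing (13) gives $\sum_{i\ge1}U_iy_i=f-bU_0y_0-\phi_{j-1}\le f$. So the positive terms also sum to $O(f)$.

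*Step 3: the norm of $y$.* By Step 2 and (13), $|\phi_i|\lesssim f$ for all $i$. Together with $y_p\le nf$, this gives
$$y_i\lesssim f\,(w+|i-p|)\qquad(i\ge1).$$
The indices with $|i-p|\le2w$ contribute $O(f^2w^3)=O(f^2/\alpha)$ to $\sum_{i\ge1}y_i^2$. For the other indices, $|U_i|\ge\alpha|i-p|/2$, so $y_i^2\lesssim(f/\alpha)|U_i|y_i$. By Step 2, they also contribute $O(f^2/\alpha)$. Therefore
$$\|y\|\le G+O(f/\sqrt\alpha)\le r/4+O(r/C),$$
where the hidden constants are absolute. For large $C$ this contradicts (15), which proves the claim.

Each iteration thus uses all $k\gtrsim K\sigma_{\min}r^3/\tau^2$ Lanczos steps. We have $\Lambda\le2\sigma_0$, so Lemma 4 applies for small $\epsilon$. Since $P_\infty\le\epsilon r+\sigma_{\min}r^3/6\le\sigma_{\min}r^3$, the total number of products is $Nk\gtrsim KD/\tau^2$. ∎

### A.4 Proof of Theorem 4

The construction is a cycle. Gradient errors cause failures that keep the steps short. A short step along an approximate eigenvector then restores a large gradient at little cost in function value.

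We choose large constants $C_1$ and $C_2$, and then take $C$ large in terms of them. Put
$$\kappa=2\epsilon_H,\qquad W=C_1\kappa/L,\qquad\bar\nu=\max\{\nu,\tfrac34\},\qquad H=\operatorname{diag}(0,-\kappa,K).$$
The hypotheses imply $\epsilon_H\le K/C^3$. Define unit vectors $u^\pm=(u_1,\pm u_2,u_3)$, with $u_1,u_2,u_3>0$, by
$$u_1^2=\frac{1-\bar\nu}2,\qquad u_3^2=\frac{\kappa u_1^2}{K+\kappa}.$$
Then $\langle u^\pm,Hu^\pm\rangle=-\bar\nu\kappa$, so both are admissible Eigen directions. Also $u_2^2\ge3/4$ and $Ku_3^2\le\kappa/8$.

Define the *scale* $r_t=\Delta_t$ for TR and $r_t=2\kappa/\sigma_t$ for ARC. By (3), $r_0\ge\epsilon_H/L$. At scale $r$, a curvature step along $u^\pm$ has length $\ell=r$ for TR and $\ell=\bar\nu r/2$ for ARC.

By the middle hypothesis, we can fix $r\in\{r_0\gamma^{-j}:j\ge1\}$ such that $Y=\ell u_3$ satisfies $2\epsilon_g<KY\le2\gamma\epsilon_g$. Put $\mu=C_2\kappa r$. For large $C$,
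$$\kappa r^2\asymp\epsilon_g^2/K,\qquad r\le W/8,\qquad Y\le r/(2\gamma),\qquad\mu\le\kappa^2/L.$$

Let
$$F(v,w,y)=\frac D4\,\psi\Big(\frac{4\mu v}D\Big)-\frac\kappa2w^2\chi\Big(\frac{w^2}{W^2}\Big)+\frac K2y^2,\qquad x_0=(0,\ell u_2/2,Y).$$
The first two terms have second derivatives $O(\mu^2/D)$ and $O(\kappa)$, and third derivatives $O(\mu^3/D^2)$ and $O(\kappa/W)$. The initial gap is at most $D/2+O(\kappa W^2)$. So Assumption 1 holds. Where $v\le D/(4\mu)$ and $|w|\le W/4$, the function is quadratic, with Hessian $H$ and gradient $(-\mu,-\kappa w,Ky)$.

All iterates will have $w=\pm\ell u_2/2$ and $y\in\{0,Y\}$.

**Points with $y=Y$.** Choose a step $s=(s_1,s_2,-Y)$ and a multiplier $\lambda>\kappa$, with $\|s\|=\Delta_t$ for TR or $\lambda=\sigma_t\|s\|$ for ARC. Report $g_t=-(H+\lambda I)s$. Then $\|g_t\|\ge KY>\epsilon_g$, and $s$ is the unique global minimizer of the model. The error is
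$$g_t-\nabla F=\big(\mu-\lambda s_1,\ \kappa w-(\lambda-\kappa)s_2,\ \lambda Y\big).$$
In each of the following three cases its norm is $O(\kappa W)$, which is at most $\delta_g$.

1. **$r_t>2W$.** Take $s_1=0$ and $\lambda$ sufficiently close to $\kappa$. Then $\|s\|>W$, so $|w+s_2|\ge W/2$. The function changes by $\kappa w^2/2-KY^2/2\ge\kappa\ell^2/32>0$, and the iteration fails.
2. **$r\le r_t\le2W$.** Take $\lambda=2\kappa$ and $s=(-\sqrt{r_t^2-Y^2},0,-Y)$. The function changes by at least $\mu r/2-\kappa r^2/16>0$, and the iteration fails.
3. **$r_t=r/\gamma$.** Take $\lambda=2\kappa$ and $s=(\sqrt{r_t^2-Y^2},0,-Y)$. The actual decrease is at least $\mu r/(2\gamma)$. The predicted decrease is at most $KY^2/2+\lambda\|s\|^2\le3\kappa r^2$. For $C_2\ge6\gamma$ the iteration succeeds. The new point has $y=0$, and the new scale is $r$.

**Points with $y=0$.** Report the exact gradient, whose norm is at most $\mu+\kappa r\le\epsilon_g$. This is a curvature iteration. Choose $u\in\{u^+,u^-\}$ so that the step $\ell u$ sends $w$ to $-w$. For large $C_2$,
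$$\langle\nabla F,u\rangle=-\mu u_1+\kappa\ell u_2^2/2<0.$$
The function is quadratic on the segment between the two candidates $x\pm\ell u$. So the algorithm selects $+\ell u$, and the actual decrease exceeds the predicted one. The new point has $y=Y$, and the new scale is $\gamma r$.

Starting from $x_0$, cases 1 and 2 reduce the scale to $r/\gamma$. The run then repeats a cycle of four iterations: case 3, a curvature iteration, and case 2 twice. The scale never exceeds $r_0$, so the floor has no effect.

Each cycle increases $v$ by at most $2r$. The number of cycles before $v$ reaches $D/(4\mu)$ is therefore at least a constant times $D/(\mu r)\asymp KD/\epsilon_g^2$. ∎

### A.5 Proof of Theorem 5

Rescale as in Section A.2, so that $L=\epsilon_g=1$. Put $h=\min\{1,\epsilon_H\}$ and define tight iterations as before. Take $c=\omega^{-2}$.

In a gradient iteration $s\ne0$, because $\|g\|>\zeta$. Comparing with $s=0$ gives $P\ge\|s\|/16$. Comparing with $-s$ gives $\langle g,s\rangle\le0$. Stationarity along $s$ then gives $P\ge a\|s\|/6$, as in (6).

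As in (8), the model error is at most $2\|s\|/\omega^2+\|s\|^3/2$. In a tight iteration, $\|s\|\le1/\omega$ for TR and $\|s\|^3\le6P/\omega$ for ARC. So the error is $O(P/\omega)$, and the iteration succeeds. Tight curvature iterations succeed by the argument in Lemma 2.

Hence no tight iteration fails. After at most $O(1+|\log\varrho|)$ initial successes, (11) holds for the rest of the run. The later successes fall into three groups.

- Curvature iterations, and gradient iterations with $a>1/8$, have $P\gtrsim h^3$, as in classes (a) and (b).
- Gradient iterations with $\|s\|>1/2$ have $P\ge1/32$.
- After any other success, every gradient estimate at the new point has norm at most $a+2\zeta+2\delta_g+\delta_H\|s\|+\|s\|^2/2\le1$. The next success, if there is one, is a curvature iteration.

There are therefore $O(1+D/h^3+|\log\varrho|)$ successes. The failures outnumber them by at most $O(1+|\log\varrho|)$. Undoing the scaling proves the theorem. ∎
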